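\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title[A Gamma comparison for Brownian directed percolation]{The upper tail of Brownian directed percolation by comparison with a Gamma variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F10, 60K35}

\begin{document}

\begin{abstract}
We give a short derivation of the known upper tail large deviation rate function of Brownian directed percolation. By Burke's theorem and Brownian scaling, the passage time plus an independent Gaussian has almost the same upper tail as twice the square root of a Gamma variable. One change of variables in the Gamma integral then gives the positive moment Lyapunov exponents, and the rate function follows. The proof uses no random matrices, subadditivity, coarse graining or variational problem. A separate short argument determines the positive exponential moments of the stationary model to within a factor of two.
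\end{abstract}

\maketitle

\section{Introduction and results}

Let $B_0,B_1,\dots$ be independent two-sided standard Brownian motions, and write $B_k(s,t)=B_k(t)-B_k(s)$. For integers $1\le k\le n$ and reals $u\le t$, the passage times of Brownian directed percolation are
\[
L_{k,n}(u,t)=\max_{u=s_{k-1}\le s_k\le\dots\le s_n=t}\ \sum_{j=k}^n B_j(s_{j-1},s_j),
\qquad L_n(t)=L_{1,n}(0,t).
\]
For fixed $t\ge0$, Brownian scaling shows that $L_n(t)$ has the law of $\sqrt t\,L_n(1)$.

The model comes from the work of Glynn and Whitt \cite{GW} on queues in series. Baryshnikov \cite{Bar} and Gravner, Tracy and Widom \cite{GTW} showed that $L_n(1)$ is distributed as the top eigenvalue of an $n\times n$ matrix from the Gaussian Unitary Ensemble (GUE). The typical value of $L_n(n)$ is about $2n$; see \cite{HMO}. Our subject is the following known description of the deviations above this value, stated as in Janjigian \cite[Theorem 1.1]{Jan}.

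\begin{theorem}\label{thm:main}
Let $J_{GUE}(r)=4\int_0^r\sqrt{x(x+2)}\,dx$. For every $r\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log\Prob\big(L_n(n)\ge 2n(1+r)\big)=J_{GUE}(r).
\]
\end{theorem}

The proof also gives the bound at finite $n$ recorded in \cite[(2.6)]{Led} and \cite[Corollary 1.2]{Jan}.

\begin{corollary}\label{cor:finite}
For all $n\ge1$ and $r\ge0$, we have $\Prob\big(L_n(n)\ge2n(1+r)\big)\le e^{-nJ_{GUE}(r)}$.
\end{corollary}

Several proofs of Theorem \ref{thm:main} are available. After passing to the GUE, one can follow Ben Arous, Dembo and Guionnet \cite{BDG}, who start from the large deviation principle for the spectral measure \cite{BG}. One can also use the formula for the expected trace of the matrix exponential that Haagerup and Thorbj{\o}rnsen \cite{HT} derive from Hermite polynomials. See \cite{Led} for a survey of the matrix methods. Weiss \cite{Wei} applies steepest descent to a Fredholm determinant, which gives finer asymptotics as well.

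The closest proof to ours is that of \cite{Jan}, whose main input is Burke's theorem. There, subadditivity and the law of large numbers give the existence and basic properties of the Lyapunov exponents and rate functions in all directions. Coarse graining along the two boundaries of a stationary model leads to a variational equation, which is inverted with a result from \cite{Jan15}. A version of Varadhan's lemma and convex duality finish the proof. For exponential last passage percolation, Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS} later removed subadditivity and coarse graining from the upper bound on the point-to-point tail probability.

We keep Burke's theorem and replace the steps between it and the Lyapunov exponents by one inequality. For $Y=L_n(1)+B_0(1)$ and $\Gamma_n$ a Gamma variable of shape $n$ and rate $1$, we show that
\[
\Prob(Y\ge y)\ \le\ \Prob\big(2\sqrt{\Gamma_n}\ge y\big)\ \le\ \E[Y^2;\,Y\ge y],\qquad n\ge 1,\ y>0.
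\]
The factor $Y^2$ is negligible on the exponential scale, and $B_0(1)$ factors out of exponential moments. The existence and the value of the Lyapunov exponents therefore both come from the Gamma density, and the usual exponential tilting gives Theorem \ref{thm:main}. This shortcut depends on exact scale invariance, which the variational method does not need.

\subsection{The Burke property and a Gamma identity}

For $\mu>0$ and $t\in\R$, define the stationary passage times by $L_0^\mu(t)=\mu t-B_0(t)$ and, for $k\ge1$,
\begin{equation}\label{eq:stat}
L_k^\mu(t)=\sup_{s\le t}\big\{L_{k-1}^\mu(s)+B_k(s,t)\big\}
=\sup_{s\le t}\big\{\mu s-B_0(s)+L_{1,k}(s,t)\big\}.
\end{equation}
The difference $q_k^\mu(t)=L_k^\mu(t)-L_{k-1}^\mu(t)$ is the length of the $k$th queue in a series of Brownian queues. The Brownian form of Burke's theorem is due to Harrison and Williams \cite{HW}; see O'Connell and Yor \cite[Theorem 2 and Section 4]{OY}. Appendix \ref{app} contains a proof, so that the paper relies only on textbook facts about Brownian motion.

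\begin{theorem}\label{thm:burke}
For fixed $\mu>0$ and $t\in\R$, the variables $q_k^\mu(t)$, $k\ge1$, are independent and exponentially distributed with rate $\mu$.
\end{theorem}

In particular,
\[
L_n^1(0)=\sup_{t\ge0}\{L_{1,n}(-t,0)-B_0(-t)-t\}
\]
is a sum of $n$ independent exponentials of rate $1$. Reverse time and the order of the lines: replace $B_0(t)$ by $-B_0(-t)$, and $B_j(t)$ by $-B_{n+1-j}(-t)$ for $1\le j\le n$. This preserves the law of the environment, so
\begin{equation}\label{eq:gamma}
\Gamma_n:=\sup_{t\ge0}\big\{L_n(t)+B_0(t)-t\big\}
\quad\text{has density}\quad \frac{g^{n-1}e^{-g}}{(n-1)!},\quad g>0.
\end{equation}
This identity appears in \cite{OY}, and it is used there and in \cite{HMO} to identify the constant in the law of large numbers. It is the only consequence of Theorem \ref{thm:burke} needed for Theorem \ref{thm:main}.

The Lyapunov exponents of the stationary model were also computed in \cite[Theorem 1.4]{Jan}. In Section \ref{sec:stat}, which is independent of Section \ref{sec:main}, we recover them by the method of \cite{EJS} in the following form. For $0\le\lambda<\mu$, put
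\[
\Lambda^\mu_{s,t}(\lambda)=
\Big\{t\Big(\mu\lambda+\frac{\lambda^2}2\Big)+s\log\frac{\mu+\lambda}{\mu}\Big\}
\vee
\Big\{t\Big(\mu\lambda-\frac{\lambda^2}2\Big)+s\log\frac{\mu}{\mu-\lambda}\Big\},
\]
and put $\Lambda^\mu_{s,t}(\lambda)=\infty$ for $\lambda\ge\mu$.

\begin{theorem}\label{thm:stat}
For $n\ge1$, $\mu,t>0$ and $\lambda\ge0$,
\[
\Lambda^\mu_{n,t}(\lambda)\le\log\E\big[e^{\lambda L_n^\mu(t)}\big]\le\Lambda^\mu_{n,t}(\lambda)+\log2 .
\]
Consequently $n^{-1}\log\E\big[e^{\lambda L^\mu_{\lfloor ns\rfloor}(nt)}\big]\to\Lambda^\mu_{s,t}(\lambda)$ for every $s>0$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:finite}}\label{sec:main}

Throughout this section $Y=L_n(1)+B_0(1)$ and $y_+=y\vee0$. We first compare the supremum in \eqref{eq:gamma} with the value at a single time. The tool is the time spent above a level, a classical device for suprema of random processes (see \cite{Ber}).

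\begin{lemma}\label{lem:compare}
For all $n\ge1$ and $y\in\R$,
\begin{equation}\label{eq:tails}
\Prob(Y\ge y)\le\Prob\big(2\sqrt{\Gamma_n}\ge y\big)\le\E[Y_+^2;\,Y\ge y].
\end{equation}
Consequently, for all $\theta>0$,
\begin{equation}\label{eq:moments}
\E\big[e^{\theta Y}\big]\le\E\big[e^{2\theta\sqrt{\Gamma_n}}\big]\le\E\big[e^{(\theta+1)Y}\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $X(t)=L_n(t)+B_0(t)-t$. This process is continuous, starts at $0$ and has supremum $\Gamma_n$. For each fixed $t$, the variable $X(t)$ has the law of $\sqrt t\,Y-t$. Take $y>0$ and set $x=y^2/4$. The first inequality in \eqref{eq:tails} comes from the time $t=x$:
\[
\Prob(Y\ge y)=\Prob(X(x)\ge x)\le\Prob(\Gamma_n\ge x).
\]

For the second, let $T=\int_0^\infty\ind\{X(t)\ge x\}\,dt$. The inequality $\sqrt t\,Y\ge x+t$ forces both $Y\ge2\sqrt x=y$ and $t\le Y^2$. By Fubini's theorem,
\[
\E[T]=\E\int_0^\infty\ind\{\sqrt t\,Y\ge x+t\}\,dt\le\E[Y^2;\,Y\ge y].
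\]
Now let $\tau$ be the first time that $X$ hits $x$. A path ending on line $n$ at time $\tau$ can be continued along that line. Hence, on $\{\tau<\infty\}$,
\[
X(\tau+t)\ge x+B_n(\tau,\tau+t)+B_0(\tau,\tau+t)-t,\qquad t\ge0.
\]
With $Z$ standard normal, the strong Markov property of $(B_0,\dots,B_n)$ gives
\[
\E[T]\ge\Prob(\tau<\infty)\int_0^\infty\Prob\big(\sqrt{2t}\,Z\ge t\big)\,dt
=\Prob(\tau<\infty)\,\E[2Z_+^2]=\Prob(\tau<\infty).
\]
Since $\Prob(\tau<\infty)\ge\Prob(\Gamma_n>x)=\Prob(\Gamma_n\ge x)$, this proves \eqref{eq:tails} for $y>0$. Letting $y\downarrow0$ shows that $\E[Y_+^2]\ge1$, which gives \eqref{eq:tails} for $y\le0$.

To obtain \eqref{eq:moments}, multiply \eqref{eq:tails} by $\theta e^{\theta y}$, integrate over $y\in\R$, and use $Y_+^2\le e^Y$.
\end{proof}

Next we estimate the middle term of \eqref{eq:moments}. Let $\Lambda(\lambda)=\int_0^\lambda\sqrt{4+x^2}\,dx$.

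\begin{lemma}\label{lem:lyap}
For each $\lambda>0$, the quantity $n^{-1}\log\E[e^{\lambda L_n(n)}]$ is at most $\Lambda(\lambda)$ for all $n\ge1$, and converges to $\Lambda(\lambda)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $u=(\lambda+\sqrt{4+\lambda^2})/2$, so that $u^2=1+\lambda u$, and let $K(\lambda)=\lambda u+2\log u$. From $\lambda=u-1/u$ and $K=u^2-1+2\log u$ we get $K'(\lambda)=2u$. As $K(0)=0$, it follows that $K(\lambda)=\lambda^2/2+\Lambda(\lambda)$. The substitution $g=u^2h$ in the Gamma integral gives
\[
\E\big[e^{2\lambda\sqrt{n\Gamma_n}}\big]
=u^{2n}\int_0^\infty e^{2\lambda u\sqrt{nh}-\lambda uh}\,\frac{h^{n-1}e^{-h}}{(n-1)!}\,dh
=e^{nK(\lambda)}\,\E\big[e^{-\lambda u(\sqrt{\Gamma_n}-\sqrt n)^2}\big].
\]
Since $\E[(\sqrt{\Gamma_n}-\sqrt n)^2]\le\E[(\Gamma_n-n)^2]/n=1$, Jensen's inequality yields
\begin{equation}\label{eq:gammamgf}
e^{nK(\lambda)-\lambda u}\le\E\big[e^{2\lambda\sqrt{n\Gamma_n}}\big]\le e^{nK(\lambda)}.
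\end{equation}

By independence and scaling, $\E[e^{\lambda\sqrt n\,Y}]=e^{n\lambda^2/2}\,\E[e^{\lambda L_n(n)}]$. The upper bound now follows from \eqref{eq:gammamgf} and the first inequality in \eqref{eq:moments} with $\theta=\lambda\sqrt n$. For the limit, fix $0<\lambda'<\lambda$. For large $n$ we have $\lambda\sqrt n-1\ge\lambda'\sqrt n$, so the second inequality in \eqref{eq:moments} with $\theta=\lambda\sqrt n-1$ gives
\[
e^{n\lambda^2/2}\,\E\big[e^{\lambda L_n(n)}\big]\ge\E\big[e^{2\lambda'\sqrt{n\Gamma_n}}\big]=e^{nK(\lambda')+O(1)}.
\]
Let $n\to\infty$ and then $\lambda'\uparrow\lambda$.
\end{proof}

What remains is the standard argument of the G\"artner--Ellis theorem \cite[Section 2.3]{DZ}. We write it out because Lemma \ref{lem:lyap} covers only $\lambda>0$.

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:finite}]
For $r>0$, let $\lambda_r=2\sqrt{r(r+2)}$. Then
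\begin{equation}\label{eq:dual}
\Lambda'(\lambda_r)=2(1+r),\qquad 2(1+r)\lambda_r-\Lambda(\lambda_r)=J_{GUE}(r).
\end{equation}
The second identity holds because both sides vanish as $r\downarrow0$ and, by the first, both have derivative $2\lambda_r$. Markov's inequality and Lemma \ref{lem:lyap} at $\lambda_r$ give Corollary \ref{cor:finite} for $r>0$. The case $r=0$ is trivial.

For the matching lower bound, fix $r\ge0$ and $\varepsilon>0$. Set $\lambda=\lambda_{r+\varepsilon/2}$ and $x=\Lambda'(\lambda)=2(1+r)+\varepsilon$. Let $\Q_n$ be the probability measure with density $e^{\lambda L_n(n)}/\E[e^{\lambda L_n(n)}]$ with respect to $\Prob$. For $0<\delta<\lambda$ and either sign, Markov's inequality and Lemma \ref{lem:lyap} give
\[
\limsup_{n\to\infty}\frac1n\log\Q_n\big(\pm(L_n(n)-nx)\ge n\varepsilon\big)
\le\Lambda(\lambda\pm\delta)-\Lambda(\lambda)\mp\delta x-\delta\varepsilon .
\]
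The right side is $-\delta\varepsilon+o(\delta)$, which is negative for small $\delta$. So the event $A_n=\{|L_n(n)-nx|<n\varepsilon\}$ satisfies $\Q_n(A_n)\to1$. Moreover,
\[
\Prob\big(L_n(n)\ge2n(1+r)\big)\ge\Prob(A_n)\ge e^{-n\lambda(x+\varepsilon)}\,\E\big[e^{\lambda L_n(n)}\big]\,\Q_n(A_n).
\]
By Lemma \ref{lem:lyap} and \eqref{eq:dual},
\[
\liminf_{n\to\infty}\frac1n\log\Prob\big(L_n(n)\ge2n(1+r)\big)\ge-J_{GUE}(r+\varepsilon/2)-\varepsilon\lambda_{r+\varepsilon/2}.
\]
Letting $\varepsilon\downarrow0$ proves the theorem.
\end{proof}

\begin{remark}
Other directions follow by scaling. If $s,t>0$ and $m=\lfloor ns\rfloor\ge1$, then $L_m(nt)$ has the law of $\sqrt{nt/m}\,L_m(m)$. Hence, for $r\ge0$ and $\lambda>0$,
\[
-\frac1n\log\Prob\big(L_m(nt)\ge2n\sqrt{st}\,(1+r)\big)\to sJ_{GUE}(r),
\qquad
\frac1n\log\E\big[e^{\lambda L_m(nt)}\big]\to s\Lambda\big(\lambda\sqrt{t/s}\big).
\]
Here we use that the limits in Theorem \ref{thm:main} and Lemma \ref{lem:lyap} are locally uniform, since the functions involved are respectively monotone and convex, with continuous limits.
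\end{remark}

\section{Proof of Theorem \ref{thm:stat}}\label{sec:stat}

As in \cite{EJS}, we give the two boundaries different parameters. Fix $n$, $t$ and $\mu$. For $a,b>0$, define
\begin{gather*}
V(a)=\max_{1\le j\le n}\Big\{\frac\mu a\,L_j^\mu(0)+L_{j,n}(0,t)\Big\},\qquad
H(b)=\max_{0\le s\le t}\big\{bs-B_0(s)+L_{1,n}(s,t)\big\},
\end{gather*}
and $G(a,b)=V(a)\vee H(b)$. Sorting the paths in \eqref{eq:stat} by the line they occupy at time $0$ shows that $L_n^\mu(t)=G(\mu,\mu)$. The next lemma is the Brownian version of an identity of Rains \cite{Rai}, and the proof is the change of measure from \cite[Proposition 2.1]{EJS}. See \cite{LS} for polymer versions.

\begin{lemma}\label{lem:rains}
For $0\le\lambda<a$,
\[
\E\big[e^{\lambda G(a,a-\lambda)}\big]=e^{t(a\lambda-\lambda^2/2)}\Big(\frac a{a-\lambda}\Big)^n.
\]
\end{lemma}

\begin{proof}
By Theorem \ref{thm:burke}, the vectors $(\frac\mu aL_j^\mu(0))_{j\le n}$ and $(L_j^a(0))_{j\le n}$ have the same law. Both are independent of the environment at positive times. Thus $(G(a,a),B_0(t))$ has the law of $(L_n^a(t),B_0(t))$.

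Replacing $B_0(s)$ by $B_0(s)+\lambda s$ on $[0,t]$ turns $G(a,a)$ into $G(a,a-\lambda)$. The Cameron--Martin formula therefore gives
\[
\E\big[e^{\lambda G(a,a-\lambda)}\big]
=\E\big[e^{\lambda L_n^a(t)+\lambda B_0(t)-\lambda^2t/2}\big]
=e^{t(a\lambda-\lambda^2/2)}\,\E\big[e^{\lambda(q_1^a(t)+\dots+q_n^a(t))}\big].
\]
Theorem \ref{thm:burke} evaluates the last expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Suppose that $0\le\lambda<\mu$. The function $V$ is nonincreasing, because $L_j^\mu(0)\ge0$, and $H$ is nondecreasing. Hence
\[
L_n^\mu(t)=V(\mu)\vee H(\mu)=G(\mu+\lambda,\mu)\vee G(\mu,\mu-\lambda).
\]
So $\E[e^{\lambda L_n^\mu(t)}]$ lies between the maximum and the sum of the two values given by Lemma \ref{lem:rains} at $a=\mu+\lambda$ and $a=\mu$. These bounds give the stated inequalities.

If $\lambda\ge\mu$, use $L_n^\mu(t)\ge q_1^\mu(0)+L_n(t)$. The two summands are independent and $\E[e^{\lambda q_1^\mu(0)}]=\infty$, so $\E[e^{\lambda L_n^\mu(t)}]=\infty$.

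For $\lambda<\mu$, the function $\Lambda^\mu_{s,t}(\lambda)$ is continuous and homogeneous of degree one in $(s,t)$, and the limit follows. For $\lambda\ge\mu$ it is immediate.
\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:burke}}\label{app}

We use the classical reversibility argument, which goes back to Reich \cite{Rei}; see \cite{HW,OY} for Brownian queues. By stationarity of Brownian increments it is enough to treat $t=0$. Put
\[
U(t)=B_1(t)+B_0(t)-\mu t,\qquad W(t)=B_1(t)-B_0(t)+\mu t .
\]
These are independent Brownian motions with variance $2$ per unit time and drifts $-\mu$ and $\mu$. Write $U(s,t)=U(t)-U(s)$. The process $q(t):=q_1^\mu(t)=\sup_{s\le t}U(s,t)$ is stationary. Its value $q(0)$ is the overall maximum of a Brownian motion with variance $2$ and drift $-\mu$, so it is exponential with rate $\mu$. It is independent of $(U(t))_{t\ge0}$. For $t\ge0$,
\[
q(t)=q(0)+U(t)+\ell(t),\qquad \ell(t)=\max_{0\le s\le t}\big(-q(0)-U(s)\big)_+ .
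\]

\emph{Reversibility.} Fix $T>0$. Let $\mathbb M$ be the $\sigma$-finite product measure under which $q(0)$ is distributed according to Lebesgue measure on $[0,\infty)$ and $U|_{[0,T]}$ is a driftless Brownian motion of variance $2$. By L\'evy's theorem \cite[Chapter VI]{RY}, under $\mathbb M$ the process $q$ is distributed as the absolute value of such a Brownian motion started from $q(0)$, and $\ell(t)=\ell[0,t]$, where
\[
\ell[s,t]:=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_s^t\ind\{q(v)<\varepsilon\}\,dv .
\]
The absolute value of Brownian motion has a symmetric transition density. So the distribution of $q|_{[0,T]}$ under $\mathbb M$ is invariant under the reversal $t\mapsto T-t$. By the Cameron--Martin formula, the true law of $(q(0),U|_{[0,T]})$ has density
\[
\mu\exp\Big\{-\mu q(0)-\frac\mu2U(T)-\frac{\mu^2T}4\Big\}
=\mu\exp\Big\{-\frac\mu2\big(q(0)+q(T)-\ell[0,T]\big)-\frac{\mu^2T}4\Big\}
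\]
with respect to $\mathbb M$. This is a function of the path $q|_{[0,T]}$ that is unchanged by reversal. Together with stationarity, this shows that $(q(-t))_{t\ge0}$ and $(q(t))_{t\ge0}$ have the same law under $\Prob$. Absolute continuity and stationarity also show that, almost surely,
\begin{equation}\label{eq:recover}
U(s,t)=q(t)-q(s)-\ell[s,t]\qquad\text{for all }s\le t.
\end{equation}

\emph{One queue.} Formula \eqref{eq:recover} expresses $(U(t))_{t\ge0}$ as a function of $(q(t))_{t\ge0}$. The same function, applied to $(q(-t))_{t\ge0}$, produces
\[
\widehat U(t)=q(-t)-q(0)-\ell[-t,0]=U(-t,0)+2q(-t)-2q(0),\qquad t\ge0.
\]
Hence $\widehat U$ is a Brownian motion with variance $2$ and drift $-\mu$, independent of $q(0)$. The pair $(q(0),\widehat U)$ is a function of $U$, so it is independent of $W$. For $t\ge0$,
\[
L_0^\mu(-t)=\tfrac12\big(W(-t)+U(-t,0)\big),\qquad
L_1^\mu(-t)-L_1^\mu(0)=\tfrac12\big(W(-t)+\widehat U(t)\big).
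\]
Therefore $D=(L_1^\mu(t)-L_1^\mu(0))_{t\le0}$ has the law of $(L_0^\mu(t))_{t\le0}$ and is independent of $q_1^\mu(0)$.

\emph{Iteration.} The pair $(q_1^\mu(0),D)$ is independent of $B_2,B_3,\dots$. By the recursion \eqref{eq:stat}, the sequence $(q_k^\mu(0))_{k\ge2}$ is obtained from $(D,B_2,B_3,\dots)$ in the same way that $(q_k^\mu(0))_{k\ge1}$ is obtained from $(L_0^\mu|_{(-\infty,0]},B_1,B_2,\dots)$. So $(q_k^\mu(0))_{k\ge2}$ is independent of $q_1^\mu(0)$ and has the law of the whole sequence. By induction the terms are independent and identically distributed. \qed

\begin{thebibliography}{99}

\bibitem{Bar} Yu. Baryshnikov, \emph{GUEs and queues}, Probab. Theory Related Fields \textbf{119} (2001), 256--274.

\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet, \emph{Aging of spherical spin glasses}, Probab. Theory Related Fields \textbf{120} (2001), 1--67.

\bibitem{BG} G. Ben Arous and A. Guionnet, \emph{Large deviations for Wigner's law and Voiculescu's non-commutative entropy}, Probab. Theory Related Fields \textbf{108} (1997), 517--542.

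\bibitem{Ber} S. M. Berman, \emph{Sojourns and Extremes of Stochastic Processes}, Wadsworth \& Brooks/Cole, 1992.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{EJS} E. Emrah, C. Janjigian and T. Sepp\"al\"ainen, \emph{Right-tail moderate deviations in the exponential last-passage percolation}, arXiv:2004.04285 (2020).

\bibitem{GW} P. W. Glynn and W. Whitt, \emph{Departures from many queues in series}, Ann. Appl. Probab. \textbf{1} (1991), 546--572.

\bibitem{GTW} J. Gravner, C. A. Tracy and H. Widom, \emph{Limit theorems for height fluctuations in a class of discrete space and time growth models}, J. Stat. Phys. \textbf{102} (2001), 1085--1132.

\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, \emph{Random matrices with complex Gaussian entries}, Expo. Math. \textbf{21} (2003), 293--337.

\bibitem{HMO} B. M. Hambly, J. B. Martin and N. O'Connell, \emph{Concentration results for a Brownian directed percolation problem}, Stochastic Process. Appl. \textbf{102} (2002), 207--220.

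\bibitem{HW} J. M. Harrison and R. J. Williams, \emph{On the quasireversibility of a multiclass Brownian service station}, Ann. Probab. \textbf{18} (1990), 1249--1268.

\bibitem{Jan15} C. Janjigian, \emph{Large deviations of the free energy in the O'Connell--Yor polymer}, J. Stat. Phys. \textbf{160} (2015), 1054--1080.

\bibitem{Jan} C. Janjigian, \emph{Upper tail large deviations in Brownian directed percolation}, Electron. Commun. Probab. \textbf{24} (2019), no. 45, 1--10; arXiv:1811.01894.

\bibitem{LS} B. Landon and P. Sosoe, \emph{Upper tail bounds for stationary KPZ models}, arXiv:2208.01507 (2022).

\bibitem{Led} M. Ledoux, \emph{Deviation inequalities on largest eigenvalues}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. \textbf{1910}, Springer, 2007, 167--219.

\bibitem{OY} N. O'Connell and M. Yor, \emph{Brownian analogues of Burke's theorem}, Stochastic Process. Appl. \textbf{96} (2001), 285--304.

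\bibitem{Rai} E. M. Rains, \emph{A mean identity for longest increasing subsequence problems}, arXiv:math/0004082 (2000).

\bibitem{Rei} E. Reich, \emph{Waiting times when queues are in tandem}, Ann. Math. Statist. \textbf{28} (1957), 768--773.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{Wei} T. Weiss, \emph{Upper tail large deviations for Brownian motions with one-sided collisions}, arXiv:2503.15018 (2025).

\end{thebibliography}

\end{document}
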